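# A least-squares proof for the contamination-source k-sample test

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the test of Milhaud, Pommeret, Salhi and Vandekerkhove for the equality of the unknown components of $k$ contamination models. Its published analysis rests on a functional central limit theorem for the estimated weights and components. We give a short direct proof of its limit law under the null hypothesis and of its divergence under alternatives. Each pairwise statistic is the residual sum of squares of a regression on two vectors, so it is enough to complete a square and apply the central limit theorem for i.i.d. sums. One clause of the published results needs correction: under an alternative, the selection rule picks the last pair of unequal components rather than the first. The guarantee for the associated clustering method is unaffected.

**Keywords:** Contamination Model, Clustering, Hypothesis Testing, Least Squares.

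## 1 Introduction

A contamination model describes a population through a cumulative distribution function (cdf) of the form $L=(1-p)G+pF$. The reference law $G$ is given, whereas the weight $p\in(0,1)$ and the contaminating law $F$ are not. See Bordes et al. (2006) and Patra and Sen (2016) for estimation in this model.

Here $k\ge2$ independent samples are available. The $i$th consists of $n_i$ i.i.d. observations with cdf

$$L_i=(1-p_i)G_i+p_iF_i,\qquad 0<p_i<1, \tag{1}$$

and the hypothesis to be tested is $H_0: F_1=\dots=F_k$.

For two samples $i$ and $j$, Milhaud et al. (2024a) introduced a statistic $T_{i,j}\ge0$, recalled in (4) below. Milhaud et al. (2024b), henceforth MPSV, combine these statistics as follows. Rank the $d=k(k-1)/2$ pairs $i<j$ lexicographically, and write $T_{(r)}$ for the statistic of the pair of rank $r$, so that $T_{(1)}=T_{1,2}$. Given a penalty $\ell_n>0$, set

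$$U_r=\sum_{s=1}^rT_{(s)},\qquad S(n)=\min\Big\{\underset{1\le r\le d}{\arg\max}\,(U_r-r\ell_n)\Big\},\qquad \widetilde U_n=U_{S(n)}. \tag{2}$$

Large values of $\widetilde U_n$ lead to rejection. Rules of this kind descend from Schwarz (1978) and Kallenberg and Ledwina (1995). Ngounou Bakam and Pommeret (2024) use the same rule to compare copulas.

The main results of MPSV, their Theorems 5–7, give the limits of $S(n)$ and $\widetilde U_n$. The difficulty lies in their Lemma 3 on $T_{i,j}$, which is imported from Milhaud et al. (2024a). That lemma comes from the almost sure convergence of the fitted weights and from a joint functional central limit theorem for the weights and the fitted cdfs, whose covariance involves the inverse Hessian of the contrast.

The closest later work we know is Lopez et al. (2026), on testing independence within one bivariate contamination model. They observe that their contrast is a polynomial in $1/p$, and they work with an orthogonal projection in $L^2$. Both ideas appear below. Their limit law is still obtained through a joint functional central limit theorem for the fitted weight and discrepancy. More generally, the principle that a minimized distance behaves like the distance from a Gaussian element to a tangent space is classical; see Pollard (1980), and Millar (1984) for the Hilbert space setting. None of these results is used here.

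We make two contributions.

i) We prove the results of MPSV, including the two-sample limits they rely on, without first developing a limit theory for the estimators. In the reciprocal weights the contrast is exactly quadratic. Its minimum is then explicit under the null, and the triangle inequality handles the alternative. No Taylor expansion, preliminary consistency proof or supremum-norm limit theorem is needed.

ii) We find the limit of $S(n)$ under all hypotheses by one argument. This shows that the limit stated in Theorem 7 of MPSV is correct only for $k=2$. We prove the correct limit, together with every other conclusion of their three theorems.

Section 2 gives the assumptions and the two-sample lemma. Section 3 states the results on the $k$-sample test, and Section 4 applies them to clustering. Proofs are in the Appendix. The lemma, theorems and proposition carry the same numbers as their counterparts in MPSV.

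## 2 Mathematical background

Let $n=\min_i n_i\to\infty$, with $n_i/n\to\kappa_i\in[1,\infty)$, and let $\widehat L_i$ be the empirical cdf of sample $i$. Fix a $\sigma$-finite Borel measure $H$ on $\mathbb R$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the separable Hilbert space $L^2(H)$.

Solving (1) for the unknown component, with a cdf $L$ and a trial weight $p$, gives

$$F_i(\cdot,L,p)=G_i+\frac{L-G_i}{p}. \tag{3}$$

The pairwise statistic and its population analogue are

$$
\begin{aligned}
T_{i,j}&=n\min_{(p,q)\in\Theta_i\times\Theta_j}\big\|F_i(\cdot,\widehat L_i,p)-F_j(\cdot,\widehat L_j,q)\big\|^2,\\
\lambda[i,j]&=\min_{(p,q)\in\Theta_i\times\Theta_j}\big\|F_i(\cdot,L_i,p)-F_j(\cdot,L_j,q)\big\|^2.
\end{aligned}\tag{4}
$$

The following assumptions are in force throughout, for all $i\neq j$.

**(A0)** $\Theta_i\subset(0,\infty)$ is a compact interval with $p_i$ in its interior.

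**(A1)** If $F_i=F_j$, the functions $G_i,G_j,F_i$ are linearly independent.

**(A2)** If $F_i\ne F_j$, the functions $G_i,G_j,F_i,F_j$ are linearly independent.

**(B)** $\ell_n\to\infty$ and $\ell_n/n\to0$, in probability if $\ell_n$ is random.

**(M)** $\int(1-L_i)\,dH<\infty$, and any linear combination of the $F$'s and $G$'s that vanishes $H$-almost everywhere vanishes identically.

MPSV express (A1) and (A2) equivalently through nonzero determinants, and they take $\ell_n=n^\varepsilon$ with $0<\varepsilon<1$. A true weight at an endpoint of $\Theta_i$ is treated in Remark 10. Condition (M) spells out a requirement that MPSV leave implicit in their choice of $H$, as the next two remarks explain.

**Remark 1.** For continuous cdfs, MPSV take for $H$ a probability measure with support $\mathbb R$, or a uniform law on an interval carrying all the distributions. A combination that vanishes almost everywhere then vanishes on the support of $H$ by continuity, and it is constant on either side of that support. For finitely supported or $\mathbb N$-valued data they take counting measure on the support, and a combination of such cdfs is determined by its values at the atoms. So the second part of (M) holds in each case. The first part is automatic for finite $H$. On $\mathbb N$ it holds whenever the means are finite, as in their Poisson and binomial examples.

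**Remark 2.** Neither part of (M) can simply be omitted. If $H$ sits to the left of all the supports, then $T_{i,j}=0$ under every alternative.

Next, let $H$ be counting measure on $\mathbb N$. Let $F_1=F_2$ and $G_2$ be distinct finitely supported laws, and suppose $\sum_x(1-G_1(x))^2=\infty$. Then (A1) holds. For large $x$, the function inside the first norm in (4) equals $(1/p-1)(1-G_1(x))$, so the norm is infinite unless $p=1$. For any $x_0$ beyond the support of $L_2$, it follows that $T_{1,2}\ge n(1-\widehat L_1(x_0))^2\to\infty$ almost surely, although the null holds.

To describe the null limit, put $D_i=L_i-G_i=p_i(F_i-G_i)$. For a fixed pair $i<j$, take independent standard Brownian bridges $B_i,B_j$ and define

$$
W=\frac{B_i\circ L_i}{p_i\sqrt{\kappa_i}}-\frac{B_j\circ L_j}{p_j\sqrt{\kappa_j}},\qquad
b=\begin{pmatrix}\langle W,D_i\rangle\\ \langle W,D_j\rangle\end{pmatrix},\qquad
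\Gamma=\begin{pmatrix}\|D_i\|^2&\langle D_i,D_j\rangle\\ \langle D_i,D_j\rangle&\|D_j\|^2\end{pmatrix}. \tag{5}
$$

**Lemma 3.**

*i) If $F_i=F_j$, then $\Gamma$ is positive definite and $T_{i,j}$ converges in distribution to*

$$U^0(i,j)=\|W\|^2-b^\top\Gamma^{-1}b. \tag{6}$$

*ii) If $F_i\neq F_j$, then $\lambda[i,j]>0$ and $T_{i,j}/n\to\lambda[i,j]$ in probability.*

**Remark 4.** Equivalently, $U^0(i,j)=\int(QW)^2\,dH$, where $Q$ is the orthogonal projection onto $\{D_i,D_j\}^\perp$. MPSV use the symbol $U^0(i,j)$ for the null limit of the same statistic. Weak limits are unique, so (6) is a closed form for that law.

## 3 The k-sample test

### 3.1 Main results

Under the null hypothesis, the penalty removes every pair but the first.

**Theorem 5.** *If $H_0$ holds, then $\mathbb P(S(n)=1)\to1$.*

**Theorem 6.** *If $H_0$ holds, then $\widetilde U_n$ converges in distribution to the variable $U^0(1,2)$ of (6).*

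### 3.2 Alternatives

Let $\mathcal R$ be the set of ranks of the pairs with $F_i\ne F_j$. The alternative $H_1(r)$ of MPSV says that $\mathcal R$ is nonempty and $\min\mathcal R=r$.

**Theorem 7.** *If $H_1(r)$ holds, then $\mathbb P(S(n)=\max\mathcal R)\to1$ and*

$$\frac{\widetilde U_n}{n}\longrightarrow\sum_{i<j:\ F_i\neq F_j}\lambda[i,j]>0\quad\text{in probability.}$$

*In particular, $\mathbb P(S(n)\ge r)\to1$ and $\widetilde U_n\to\infty$ in probability. With any critical value that is $o_P(n)$, the power of the test tends to one.*

**Remark 8.** Theorem 7 of MPSV asserts that $S(n)\to r$ under $H_1(r)$. This is true for $k=2$ and false under every alternative with $k\ge3$. Indeed, if $F_i\ne F_j$, any third component differs from at least one of them. Hence $\mathcal R$ has at least two elements, and $\max\mathcal R>r$.

For an example, take Gaussian laws of unit variance, with means $1,2,3$ for $G_1,G_2,G_3$ and means $0,0,4$ for $F_1,F_2,F_3$. Gaussian laws with distinct means are linearly independent, so (A1) and (A2) hold. Here $\mathcal R=\{2,3\}$, so $H_1(2)$ holds while $S(n)\to3$.

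The published proof correctly obtains $\mathbb P(S(n)\ge r)\to1$. Its last step infers that $r$ maximizes $U_s-s\ell_n$ from the divergence of $U_r-r\ell_n$, which overlooks the later terms.

## 4 Clustering strategy

Suppose that $K$ populations fall into $N$ classes, two populations being in the same class when their unknown components agree. The KCMC algorithm of MPSV grows clusters one population at a time. A candidate is admitted only if the test, applied to the enlarged cluster, does not reject. This is the only feature of the algorithm that we use. We assume that the critical value attached to each ordered list of populations is $o_P(n)$, as any fixed quantile is.

**Proposition 9.** *With probability tending to one, every cluster returned by the algorithm lies within one class. On that event the number $N^*$ of clusters satisfies $N\le N^*\le K$.*

## Appendix

Apart from Slutsky's lemma and the continuous mapping theorem, we use one standard result, the central limit theorem in a separable Hilbert space (van der Vaart and Wellner, 1996, Section 1.8):

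*If $Y_1,Y_2,\dots$ are i.i.d. and centred, with $\mathbb E\|Y_1\|^2<\infty$, then $m^{-1/2}(Y_1+\dots+Y_m)$ converges in distribution to the centred Gaussian element with the covariance of $Y_1$.*

### A.1 Proof of Lemma 3

We have $1-L_i=(1-p_i)(1-G_i)+p_i(1-F_i)=\mathbb E(1-\widehat L_i)$. By (M), the $[0,1]$-valued functions $1-L_i$, $1-G_i$, $1-F_i$ and, almost surely, $1-\widehat L_i$ therefore lie in $L^2(H)$. All the norms below are thus finite.

If $X$ has cdf $L_i$, then $Y=\mathbb I\{X\le\cdot\}-L_i$ is centred, with $\mathbb E\|Y\|^2=\int L_i(1-L_i)\,dH<\infty$ and covariance kernel $L_i(x\wedge y)-L_i(x)L_i(y)$. Hence

$$\sqrt n\,(\widehat L_i-L_i)\ \xrightarrow{\ d\ }\ \kappa_i^{-1/2}B_i\circ L_i\quad\text{in }L^2(H), \tag{7}$$

jointly in $i$ because the samples are independent. In particular, $\|\widehat L_i-L_i\|\to0$ in probability.

**Part i).** By (A1) and (M), the vectors $D_i=p_i(F_i-G_i)$ and $D_j=p_j(F_i-G_j)$ are linearly independent in $L^2(H)$. So their Gram matrix $\Gamma$ is positive definite.

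With $\widehat D_i=\widehat L_i-G_i$, formula (3) reads

$$F_i(\cdot,\widehat L_i,p)=F_i+\frac{\widehat L_i-L_i}{p_i}+\Big(\frac1p-\frac1{p_i}\Big)\widehat D_i .$$

Subtract the same identity for $j$ and multiply by $\sqrt n$. Since $F_i=F_j$, we get exactly

$$T_{i,j}=\min_{z\in\sqrt n\,J}\big\|W_n+z_1\widehat D_i+z_2\widehat D_j\big\|^2,\qquad W_n=\sqrt n\Big(\frac{\widehat L_i-L_i}{p_i}-\frac{\widehat L_j-L_j}{p_j}\Big). \tag{8}$$

Here $J=\{(1/p-1/p_i,\ 1/p_j-1/q):p\in\Theta_i,\ q\in\Theta_j\}$ is a fixed rectangle, with the origin in its interior by (A0).

Define $b_n$ and $\Gamma_n$ as in (5), with $(W_n,\widehat D_i,\widehat D_j)$ in place of $(W,D_i,D_j)$. By (7) and the continuity of inner products,

$$(\|W_n\|^2,\,b_n,\,\Gamma_n)\ \xrightarrow{\ d\ }\ (\|W\|^2,\,b,\,\Gamma). \tag{9}$$

So $\Gamma_n$ is positive definite with probability tending to one. On that event put $z_n=-\Gamma_n^{-1}b_n$. The squared norm in (8) equals

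$$\|W_n\|^2+2z^\top b_n+z^\top\Gamma_nz=\|W_n\|^2-b_n^\top\Gamma_n^{-1}b_n+(z-z_n)^\top\Gamma_n(z-z_n).$$

By (9), $z_n=O_P(1)$, so $z_n\in\sqrt n\,J$ with probability tending to one. When this happens,

$$T_{i,j}=\|W_n\|^2-b_n^\top\Gamma_n^{-1}b_n,$$

and (9) gives the limit (6).

**Part ii).** Let $\delta=\min(\Theta_i\cup\Theta_j)>0$. Replacing $L_i$ by $\widehat L_i$ in (3) adds $(\widehat L_i-L_i)/p$. The triangle inequality therefore gives

$$\Big|\sqrt{T_{i,j}/n}-\sqrt{\lambda[i,j]}\Big|\le\frac{\|\widehat L_i-L_i\|+\|\widehat L_j-L_j\|}{\delta}\longrightarrow0\quad\text{in probability.}$$

By compactness, the minimum defining $\lambda[i,j]$ is attained at some $(p,q)$. The function $F_i(\cdot,L_i,p)-F_j(\cdot,L_j,q)$ is a linear combination of $G_i,G_j,F_i,F_j$ in which $F_i$ has coefficient $p_i/p\ne0$. Its norm is positive by (A2) and (M). ∎

### A.2 Proof of Theorems 5, 6 and 7

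Let $r^*=\max(\mathcal R\cup\{1\})$. Lemma 3 gives $T_{(s)}=O_P(1)$ for $s>r^*$. If $r^*>1$, it also shows that $T_{(r^*)}/n$ has a positive limit. By (B), with probability tending to one,

$$T_{(s)}<\ell_n\ \text{ for all }s>r^*,\qquad\text{and}\qquad T_{(r^*)}>d\,\ell_n\ \text{ if }r^*>1.$$

On this event, the criterion $V_m=U_m-m\ell_n$ satisfies

$$
\begin{aligned}
V_{r^*}-V_m&=\sum_{r^*<s\le m}(\ell_n-T_{(s)})>0&&\text{for }m>r^*,\\
V_{r^*}-V_m&\ge T_{(r^*)}-d\,\ell_n>0&&\text{for }m<r^*.
\end{aligned}
$$

Thus $S(n)=r^*$ and $\widetilde U_n=U_{r^*}$ with probability tending to one.

Under $H_0$ we have $r^*=1$, which is Theorem 5. Since $U_1=T_{1,2}$, Lemma 3 i) gives Theorem 6.

Under $H_1(r)$ we have $r^*=\max\mathcal R$, so $U_{r^*}$ includes every unequal pair. Divide by $n$ and apply Lemma 3 term by term. The equal pairs contribute zero in the limit, and each unequal pair contributes $\lambda[i,j]$. This is Theorem 7. ∎

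### A.3 Proof of Proposition 9

There are finitely many ordered lists of distinct populations. By Theorem 7 and a union bound, with probability tending to one the test rejects every list that meets two classes. On this event the algorithm cannot form a cluster meeting two classes, whichever candidates it examines. Its output therefore refines the true partition. ∎

### A.4 A complement on the assumptions

**Remark 10.** The proof gives two further facts.

a) Taking $z=0$ in (8) shows that $T_{i,j}\le\|W_n\|^2=O_P(1)$ whenever $F_i=F_j$. So Theorem 5 does not need (A1), and Theorem 6 needs it only for the pair $(1,2)$.

b) Suppose a true weight is an endpoint of its nondegenerate interval. Then $C=\bigcup_n\sqrt n\,J$ is a closed half-plane or quadrant. In A.1, let $z_n$ be instead the minimizer of $2z^\top b_n+z^\top\Gamma_nz$ over $C$. For positive definite $\Gamma_n$ this minimizer is unique. It is continuous in $(b_n,\Gamma_n)$, because minimizers are locally bounded and their limit points are minimizers. Again $z_n=O_P(1)$, and $\sqrt n\,J$ eventually contains any bounded subset of $C$. All the results therefore persist, with $U^0(i,j)=\min_{z\in C}\|W+z_1D_i+z_2D_j\|^2$.
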